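# Classification accuracy as a two-sample test: the exact power of every classifier and a universal efficiency ceiling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Ramdas, Singh and Wasserman showed that the held-out accuracy of linear discriminant analysis (LDA), used to test for a Gaussian mean shift with $d/n\to c$, has asymptotic relative efficiency $1/\sqrt\pi$. We derive the asymptotic power of the held-out accuracy test for *every* learning algorithm, on any sample space, against alternatives for which a quadratic test matches the second-moment bound. The algorithm enters through a single correlation coefficient, and the formula is uniform over algorithms. We then prove that for balanced samples no classifier has efficiency above $1/\sqrt\pi$ in any such problem. For Gaussian means, this determines the minimax power among all held-out accuracy tests as $n,d\to\infty$ at any relative rate. We give explicit power curves for nearest neighbors, support vector machines, logistic regression and LDA with estimated covariance. With unbalanced samples the ceiling can fail, and the best bound valid for all class proportions is $1/\sqrt2$.

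**Keywords:** classification accuracy, two-sample testing, asymptotic relative efficiency, permutation test.

## 1. Introduction

A common way to compare two samples is to train a classifier on part of the data and ask whether it beats chance on the rest. Kim et al. (2021, Theorem 6.1) computed the local power of this test for LDA with a non-random weight matrix. Under a Gaussian mean shift with $d/n\to c\in(0,\infty)$, known covariance, balanced classes and an even split, its efficiency relative to the optimal test is $1/\sqrt\pi$.

Their argument uses a closed form for the error of LDA, so it cannot say whether the loss comes from LDA, from the Gaussian model, or from accuracy itself. We therefore ask: *what is the power of the accuracy test for an arbitrary classifier, and how large can it be?*

### 1.1 Practical motivation

The appeal of accuracy tests is that any classifier can be plugged in, including neural networks (Lopez-Paz and Oquab, 2017) and random forests (Hediger et al., 2022). Simulations often find these tests underpowered (Rosenblatt et al., 2021). An analyst needs to know whether a better classifier could close the gap.

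### 1.2 Overview of the main results

Let $\kappa$ be the training fraction, and let $\Phi(-z_\alpha+h)$ be the best asymptotic power of any level $\alpha$ test.

- **Power of every classifier (Theorem 4.1).** Uniformly over learning algorithms, the permutation-calibrated accuracy test has conditional power
$$\Phi\big(-z_\alpha+\sqrt{2\kappa(1-\kappa)}\,h\,\hat\eta\big)+o_P(1).$$
Here $\hat\eta$ is the null correlation between the fitted classifier and an explicit witness function.
- **A universal ceiling (Theorem 5.1).** For balanced samples, $\hat\eta\le\sqrt{2/\pi}+o_P(1)$, whatever the algorithm and the model. The efficiency is therefore at most $1/\sqrt\pi$.
- **Gaussian means (Theorems 6.1 and 6.2).** We find the minimax power among all accuracy tests, with no condition on $d/n$, and evaluate $\hat\eta$ for four standard classifiers.
- **Heavy-tailed and discrete data (Propositions 7.1 and 7.2).** The theory covers all multivariate $t$ laws, including the Cauchy, as well as sparse multinomials. The latter show that balance cannot be dropped from the ceiling.

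These results answer several questions left open by Kim et al. (2021): the power of nonlinear classifiers, the local power of permutation calibration, whether empirical risk minimization can make the test optimal (it cannot), and whether an even split remains best when the covariance is estimated (it does not).

### 1.3 Interpretation and practical takeaways

1. The efficiency is the product of $\sqrt{2\kappa(1-\kappa)}\le1/\sqrt2$, which is due to splitting, and $\hat\eta$, which is limited by binary output. With balanced classes, no classifier removes either loss.
2. When $\hat\eta$ concentrates, the behavior of an algorithm on pure noise determines its whole local power curve.

Our results concern a single split. For unrestricted algorithms they hold for most alternatives under a prior. This is unavoidable, because an algorithm could have one alternative built in. For algorithms that respect the symmetries of the problem, they hold at every alternative.

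### 1.4 Related work

The closest work is Kim et al. (2021), which gives constants for variants of LDA and consistency for general classifiers. Lopez-Paz and Oquab (2017) and Hediger et al. (2022) express power through the unknown error of the classifier under the alternative. Gerber et al. (2023) construct classifiers whose accuracy tests are minimax optimal up to constant or logarithmic factors, and they observe that classifiers which rarely predict one label help on large alphabets. We determine constants, for all classifiers at once. Held-out tests built on the real-valued witness were studied by Kübler et al. (2022), and the splitting factor $1/\sqrt2$ appears in Kim and Ramdas (2024).

Several ingredients are borrowed. The priors and second-moment bounds follow Ingster and Suslina (2003) and Paninski (2008). Identifying a likelihood ratio by exhausting its second moment is the idea behind small subgraph conditioning (Janson, 1995). Our central limit lemma adapts Hall (1984). For a Gaussian witness, the bound $\sqrt{2/\pi}$ is the classical extremal property of half-spaces (see O'Donnell, 2014). Our extension to other witnesses starts from a comparison of characteristic functions that is known for infinitely divisible laws (Klebanov et al., 2019).

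**Paper outline.** Section 2 sets up the problem and Section 3 identifies the optimal power. Sections 4 and 5 contain the two main theorems, and Sections 6 and 7 apply them. Open problems and proofs are in the supplement.

**Notation.** The standard normal distribution function, density and upper $\alpha$ quantile are $\Phi$, $\phi$ and $z_\alpha$, and $G\sim\mathcal N(0,1)$. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(P)$. Constants $C$ do not depend on $n$. We put $J(t)=\phi(t)/\sqrt{\Phi(t)\Phi(-t)}$, so that $J(0)=\sqrt{2/\pi}$.

## 2. Background

### 2.1 Two-sample testing

We observe $n_j$ independent draws from $P_j$, $j=0,1$, and test $P_0=P_1$ at a fixed level $\alpha\in(0,1)$. Write $Z_1,\dots,Z_n$ for the pooled sample and $N=n_0n_1/n$. Set $a_i=\sqrt N/n_1$ in class 1 and $a_i=-\sqrt N/n_0$ in class 0. Then $\sum a_i=0$ and $\sum a_i^2=1$.

### 2.2 Held-out classification accuracy

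Class $j$ is split into $m_j$ training points and $m_j'$ test points, with totals $m$ and $m'$. Let $\mathcal T$ be the training set together with an independent random seed. A *learner* is any jointly measurable rule that turns $\mathcal T$ into a $\{0,1\}$-valued classifier $\hat C$.

Let $S_j$ count the class $j$ test points labeled 1. The held-out accuracy is $\frac12+\frac12(S_1/m_1'-S_0/m_0')$. Under the null, $S_1$ is hypergeometric given $\mathcal T$ and $S_0+S_1$. The *accuracy test* $\varphi$ rejects in the upper $\alpha$ tail of this law, randomizing at the boundary. This is the half-permutation test of Kim et al. (2021) with all permutations used. Its size is exactly $\alpha$ given $\mathcal T$.

### 2.3 Assumptions

Fix a null law $P$ and alternatives $(P_{0,\theta},P_{1,\theta})$ with densities $r_{j,\theta}\in L^2(P)$ with respect to $P$. Let $\Pi$ be a prior on $\theta$. Let $K$ be a positive semidefinite kernel with $\int K(z,\cdot)\,dP=0$, viewed also as an operator on $L^2(P)$. All these objects, and the sample space, may depend on $n$.

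Put $\sigma(z)=\|K(z,\cdot)\|$. Moments of $K$ and $\sigma$ are taken at independent draws from $P$. For some $h\in(0,\infty)$ we assume:

- **(A1)** *Sample sizes:* $n_0/n\to\lambda\in(0,1)$ and $m_j/n_j\to\kappa\in(0,1)$.
- **(A2)** *High-dimensional kernel:* $\mathbb EK^2\to2h^2$, $\|K\|_{\rm op}\to0$, $\mathbb E\sigma^4=o(n)$ and $\mathbb EK^4=o(n^2)$.
- **(A3)** *Signal:* $\liminf\int D_\theta\,d\Pi\ge2h^2$, where $D_\theta=N\langle r_{1,\theta}-r_{0,\theta},K(r_{1,\theta}-r_{0,\theta})\rangle$.
- **(A4)** *Second moment:* for $t=1,2$,
$$\limsup\iint\prod_{j=0,1}\langle r_{j,\theta},r_{j,\theta'}\rangle^{tn_j}\,d\Pi(\theta)\,d\Pi(\theta')\le e^{t^2h^2}.$$

The quantity $D_\theta/N$ is the squared maximum mean discrepancy (Gretton et al., 2012). Assumptions (A2) and (A3) describe a kernel test with a normal null limit and signal-to-noise ratio $h$. Assumption (A4) says that the usual $\chi^2$ bound matches it. Sections 6 and 7 give examples.

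We write $\mathbb E_P$ when all data come from $P$, and $\mathbb E_\Pi$ when $\theta\sim\Pi$ and the data come from $\theta$. By (A4), the second law is contiguous to the first. Thus a statistic that is $o_P(1)$ under the null is also $o_P(1)$ under the mixture.

## 3. The optimal power among all tests

Let $L$ be the likelihood ratio of the mixture to the null, and let $U=\sum_{i<j}a_ia_jK(Z_i,Z_j)$.

**Proposition 3.1.** *Assume (A1)–(A4). Under the null, $U\Rightarrow\mathcal N(0,h^2)$ and*
$$L=\exp(U-h^2/2)+o_P(1).\tag{3.1}$$
*Every level $\alpha$ test has $\Pi$-average power at most $\Phi(-z_\alpha+h)+o(1)$, and the permutation test based on $U$ attains this value.*

We say that a test has *efficiency* $e$ if its average power tends to $\Phi(-z_\alpha+eh)$. In our examples $h$ scales linearly with $n$ at a fixed alternative, so this is the relative efficiency used by Kim et al. (2021).

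## 4. Asymptotic power of an arbitrary classifier

Let $\hat P_0,\hat P_1$ be the empirical laws of the two training samples. Define the *witness* and the *alignment* by
$$W(z)=\kappa\sqrt N\int K(\cdot,z)\,d(\hat P_1-\hat P_0),\qquad \hat\eta=\operatorname{Corr}_{Z\sim P}\big(\hat C(Z),W(Z)\mid\mathcal T\big).$$
We set $\hat\eta=0$ if either variance vanishes. Let $\hat p=P(\hat C=1)$, and let $\beta(\theta,\mathcal T)$ be the rejection probability of $\varphi$ under $\theta$, given $\mathcal T$. Finally, put
$$\Psi(\eta)=\Phi\big(-z_\alpha+\sqrt{2\kappa(1-\kappa)}\,h\eta\big).$$

**Theorem 4.1.** *Under (A1)–(A4),*
$$\sup_{\text{learners}}\ \mathbb E_\Pi\big[\{\beta(\theta,\mathcal T)-\Psi(\hat\eta)\}^2\big]\to0.\tag{4.1}$$
*In particular, if $\hat\eta$ tends to a constant $\eta$ in probability under the null, the accuracy test has efficiency $\sqrt{2\kappa(1-\kappa)}\,\eta$.*

No stability, smoothness or consistency is required of the learner. It may know $P$, $K$ and $\Pi$, and $\hat p$ may approach 0 or 1 at any rate.

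Other calibrations give the same power. With $\bar p=(S_0+S_1)/m'$ and $0/0=0$, let
$$\hat T=\frac{S_1/m_1'-S_0/m_0'}{\sqrt{\bar p(1-\bar p)(1/m_0'+1/m_1')}}.$$

**Corollary 4.1.** *Assume (A1)–(A4), and take learners with $n\hat p(1-\hat p)\to\infty$ in null probability. The convergence in (4.1) then holds for the test $\mathbb I[\hat T>z_\alpha]$. It also holds for the full-permutation test of $\hat T$, which retrains the classifier for every permutation of the data.*

## 5. A ceiling on the efficiency of all classifiers

Since $\hat\eta\le1$, no accuracy test has efficiency above $1/\sqrt2$. Usually more is true.

**Theorem 5.1.** *Assume (A1)–(A4) and either* (i) $\lambda=1/2$ *or* (ii) $\mathbb E|K|^3=o(\sqrt n)$. *For every sequence of learners, $\hat\eta\le\sqrt{2/\pi}+o_P(1)$. Consequently,*
$$\limsup\ \sup_{\text{learners}}\mathbb E_\Pi\varphi\le\Phi\Big(-z_\alpha+2h\sqrt{\kappa(1-\kappa)/\pi}\Big)\le\Phi\big(-z_\alpha+h/\sqrt\pi\big).$$
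*If (ii) holds and $\sigma^2(Z)\to2h^2$ in probability, then $\hat C=\mathbb I[W>0]$ attains the first bound.*

Under (i), the witness can be far from Gaussian; it may even vanish with probability tending to one. The proof uses only that $W(z)$ is essentially a sum of many differences of i.i.d. variables. We show that the Gaussian is asymptotically the member of this class that correlates best with a binary variable.

## 6. Gaussian mean testing

Put $\nu_1=n_0/n$ and $\nu_0=-n_1/n$. After centering and whitening, two Gaussians with common covariance $\Sigma$ become $P_j=\mathcal N_d(\nu_j\delta,I)$, where $\rho=\|\delta\|$ is their Mahalanobis distance. Take $P=\mathcal N_d(0,I)$. Fix an orthonormal basis in which
$$N\max_l\delta_l^2\to0,\qquad N^2\sum_l\delta_l^4\to2h^2.\tag{6.1}$$
Let $\Pi$ attach independent uniform signs to the $\delta_l$, and let $K(z,z')=N\sum_l\delta_l^2z_lz_l'$. Then (A2)–(A4) and condition (ii) hold (Appendix B.5).

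Let $\hat\delta$ be the difference of the training means and $\bar Z$ the mean of all training points. Call a learner *rotation equivariant* if rotating the training data rotates the classifier, in distribution over the seed. An example is a fully connected network trained by gradient descent from i.i.d. centered Gaussian first-layer weights.

**Theorem 6.1.** *Assume (A1), let $n,d\to\infty$ at any relative rate, and let $N\rho^2/\sqrt{2d}\to h\in(0,\infty)$.*

(a) *With $\Sigma$ known, and the infimum over all pairs of means at Mahalanobis distance $\rho$,*
$$\sup_{\text{learners}}\ \inf_{\mu_0,\mu_1}\ \mathbb E\varphi\to\Phi\Big(-z_\alpha+2h\sqrt{\kappa(1-\kappa)/\pi}\Big).$$
*The classifier $\mathbb I[\hat\delta^\top\Sigma^{-1}(z-\bar Z)>0]$ attains the limit.*

(b) *In the whitened model, let $\hat\eta=\operatorname{Corr}(\hat C(Z),\hat\delta^\top Z\mid\mathcal T)$. For rotation equivariant learners, (4.1) holds with $\Pi$ replaced by any fixed $\delta$ of norm $\rho$, uniformly in $\delta$.*

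**Remark 6.1.** If $W(z)=v^\top z$ and $\hat C=\mathbb I[w^\top z>b]$, a bivariate normal calculation gives
$$\hat\eta=\cos\angle(w,v)\;J(b/\|w\|).\tag{6.2}$$
For LDA with weight matrix $A$, work in an eigenbasis of $\Sigma^{1/2}A\Sigma^{1/2}$, where sign changes of $\delta$ leave the power unchanged. Under the assumptions of Kim et al. (2021), Chebyshev's inequality shows that $h\cos\angle(w,v)$ equals $N\delta^\top A\delta/\sqrt{2\operatorname{tr}\{(A\Sigma)^2\}}+o_P(1)$, with $\delta$ in the original coordinates. It also shows that $b/\|w\|$ equals their $\beta_{A,\lambda,\kappa}+o_P(1)$. This recovers their Theorem 6.1 whenever (6.1) holds. For $A=\Sigma^{-1}$ the basis is free, so every direction of $\delta$ is covered. Part (a) shows that centering at $\bar Z$ removes their additional loss for unbalanced classes.

The alignment of other classifiers can also be computed.

**Theorem 6.2.** *In the setting of Theorem 6.1(b), let $n_0=n_1$ and $m_0=m_1$, and code the labels as $y_i=\pm1$. The following limits hold uniformly over $\|\delta\|=\rho$.*

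(a) **Nearest neighbors.** *For the $k$-nearest neighbor vote with $k/m\to q\in(0,1)$, the power tends to*
$$\mathbb E\,\Psi\left(\sqrt{\frac{2}{3(1-a)}}\;J(z_q)\,J\Big(G\sqrt{\frac a{1-a}}\Big)\right),\qquad a=\frac{\operatorname{Var}\Phi\big((G-\sqrt3z_q)/\sqrt2\big)}{q(1-q)}.$$

(b) **Support vector machines and logistic regression.** *Let $\ell$ be the hinge or logistic loss, $\tau>0$ and $d/m\to\gamma\in(0,\infty)$. Let $\hat C=\mathbb I[\hat w^\top z>0]$, where $\hat w$ minimizes $m^{-1}\sum\ell(y_iw^\top Z_i)+\tau\|w\|^2/2$. The power tends to*
$$\Psi\Big(\sqrt{2/\pi}\;\mathbb Eu/(r\sqrt\gamma)\Big).$$
*Here $(r,u)$ is the unique minimizer of $\mathbb E\ell(u)+\tau r^2/2$ over $r\ge0$ and random variables $u=u(G)$ with $\mathbb E(u-rG)^2\le\gamma r^2$.*

(c) **Fisher's LDA with the pooled sample covariance.** *If $d/m\to\gamma\in[0,1)$, the power tends to $\Psi(\sqrt{2(1-\gamma)/\pi})$, for every unknown $\Sigma$ and location.*

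In (a) the alignment stays random in the limit. At $q=1/2$ we have $a=(2/\pi)\arcsin(1/3)$, and the alignment is at most about $0.736$ times that of LDA with known covariance.

In (c), with $d/n\to c<\kappa$, the efficiency is $2\sqrt{(\kappa-c)(1-\kappa)/\pi}$. The best training fraction is therefore $\kappa=(1+c)/2$, which gives efficiency $(1-c)/\sqrt\pi$.

## 7. Extension to heavy-tailed and discrete distributions

Let $P_j$ be the law of $\nu_j\delta+\omega^{-1/2}g$, where $g\sim\mathcal N_d(0,I)$. The independent variable $\omega>0$ has a fixed law with a finite moment generating function near zero. This includes every multivariate $t$ law. Let $\Pi$ be uniform on $\{\pm\rho/\sqrt d\}^d$.

**Proposition 7.1.** *Assume (A1), $d\to\infty$, $d=o(n^2)$ and $N\rho^2\mathbb E\omega/\sqrt{2d}\to h\in(0,\infty)$. The optimal average power tends to $\Phi(-z_\alpha+h)$. Theorem 4.1 and the bounds of Theorem 5.1 hold for every $\lambda$, with $K=(N\rho^2/d)\,\omega\omega'z^\top z'$ on the space of pairs $(\omega,z)$.*

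Kim et al. (2021) found that heavy tails increase the power of the LDA accuracy test at a fixed covariance. Relative to the optimal test, however, its efficiency never exceeds $1/\sqrt\pi$.

Next let $P$ be uniform on $\{1,\dots,k\}$, with $k$ even, and let $P_{j,\theta}(z)=(1+\nu_j\rho\theta_z)/k$. Take $\theta$ uniform among sign vectors that sum to zero.

**Proposition 7.2.** *Assume (A1), $k\to\infty$, $k=o(n^2)$ and $N\rho^2/\sqrt{2k}\to h\in(0,\infty)$. Then (A2)–(A4) hold with $K(z,z')=N\rho^2(\mathbb I[z=z']-1/k)$. For $\kappa=1/2$:*

(a) *If $k=o(n)$, the classifier $\mathbb I[\hat P_1(z)>\hat P_0(z)]$ has efficiency $1/\sqrt\pi$, and no classifier does better.*

(b) *If $k/n\to\infty$, the classifier $\mathbb I[\hat P_1(z)>0]$ has efficiency $\sqrt{\lambda/2}$.*

The efficiency in (b) exceeds $1/\sqrt\pi$ when $\lambda>2/\pi$, and tends to $1/\sqrt2$ as $\lambda\to1$. Thus both $1/\sqrt\pi$ for balanced samples and $1/\sqrt2$ over all class proportions are sharp.

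## 8. Conclusion

Under (A1)–(A4), the power of a held-out accuracy test depends on the learner only through one correlation. The constant $1/\sqrt\pi$, first found for Gaussian LDA, is the best efficiency available to any classifier on balanced samples. Improving on it requires a different statistic or a different use of the data.

---

# Supplementary materials

## A. Open problems

- For a fixed $\lambda\ne1/2$, the largest possible efficiency lies between $\sqrt{\max\{1/\pi,\lambda/2,(1-\lambda)/2\}}$ and $1/\sqrt2$. We do not know its value.
- Very sparse mean shifts, for which quadratic tests are suboptimal, fall outside our assumptions.
- Theorem 4.1 covers deep networks and random forests, but we have not evaluated their alignments.

## B. Technical proofs

Unless stated otherwise, the data are i.i.d. from $P$. By (A2), $\operatorname{tr}K^{2l}\le\|K\|_{\rm op}^{2l-2}\,\mathbb EK^2\to0$ for each $l\ge2$.

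### B.1 Supporting lemmas

**Lemma B.1.** *Assume (A2), and let the indices range over $O(n)$ values. Let $|c_{ij}|\le C/n$, and let $f_i$ be centered functions with $\sum_i\int f_i^4\,dP\to0$. If $\sum\|f_i\|^2+\sum_{i<j}c_{ij}^2\,\mathbb EK^2\to s^2$, then*
$$\sum_if_i(Z_i)+\sum_{i<j}c_{ij}K(Z_i,Z_j)\Rightarrow\mathcal N(0,s^2).$$

*Proof.* The variables $\Delta_j=f_j(Z_j)+\sum_{i<j}c_{ij}K(Z_i,Z_j)$ are martingale differences. By the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1), it suffices that $\sum\mathbb E\Delta_j^4\to0$ and that the conditional variances sum to $s^2+o_P(1)$.

Given $Z_j$, the sum over $i$ has independent centered terms. Hence
$$\sum_j\mathbb E\Delta_j^4\le C\Big(\sum_j\int f_j^4\,dP+\frac{\mathbb EK^4}{n^2}+\frac{\mathbb E\sigma^4}{n}\Big)\to0.$$
The conditional variances sum to
$$\sum_j\|f_j\|^2+2\sum_i\Big(K\sum_{j>i}c_{ij}f_j\Big)(Z_i)+\sum_{i,i'}e_{ii'}\langle K(Z_i,\cdot),K(Z_{i'},\cdot)\rangle,$$
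with $|e_{ii'}|\le C/n$. The mean of this expression tends to $s^2$. Its middle term has variance at most $C\|K\|_{\rm op}^2$, by Cauchy–Schwarz. The diagonal and off-diagonal parts of the last term have variances at most $C\mathbb E\sigma^4/n$ and $C\operatorname{tr}K^4$. All three bounds vanish. ∎

By the Cramér–Wold device, finitely many such statistics are jointly asymptotically normal whenever their covariances converge. Linear and quadratic parts are uncorrelated.

**Lemma B.2.** *Under (A1) and (A2), $\|W\|^2=2\kappa h^2+o_P(1)$ and $\int W^4dP=o_P(n)$. Moreover, $\operatorname{Var}F(W)\to0$ for convex 1-Lipschitz functions $F$ on $L^2(P)$.*

*Proof.* Write $W=\sum c_iK(Z_i,\cdot)$, where $|c_i|\le C/\sqrt n$ and $\sum c_i^2\to\kappa$. The variance bounds in the previous proof give the first claim. The second follows from $\mathbb E\int W^4dP\le C(\mathbb E\sigma^4+\mathbb EK^4/n)$.

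For the third, let $W-\zeta_i$ be the witness after $Z_i$ is resampled. Let $u$ be a subgradient of $F$ at $W$, so that $\|u\|\le1$. Then
$$\sum_i\{F(W)-F(W-\zeta_i)\}_+^2\le\sum_i\langle u,\zeta_i\rangle^2\le\Big(\sum_{i,j}\langle\zeta_i,\zeta_j\rangle^2\Big)^{1/2}.$$
The last step bounds the operator norm of $\sum\zeta_i\otimes\zeta_i$ by its Hilbert–Schmidt norm. The Efron–Stein inequality now gives $\operatorname{Var}F(W)\le C(\mathbb E\sigma^4/n+\operatorname{tr}K^4)^{1/2}\to0$. ∎

The next inequality is the source of the ceiling.

**Lemma B.3.** *There are numbers $\epsilon_m\to0$ with the following property. Let $S$ be a sum of $m$ independent copies of $\xi-\xi'$, where $\xi,\xi'$ are i.i.d., and let $\operatorname{Var}S=s^2<\infty$. For every real $t$,*
$$\mathbb E|S-t|\le\sqrt{t^2+2s^2/\pi}+s\epsilon_m.$$
*For $S=sG$ the bound holds without the last term.*

*Proof.* By symmetry, $\mathbb E|S-t|=\mathbb E\max(|S|,|t|)$. Put $b=|t|\sqrt{\pi/2}$. The function $x\mapsto\mathbb E|x+bG|$ dominates $|x|$. It is even and convex, so it also dominates its value $|t|$ at zero. Hence, for a standard normal $G'$ independent of $S$,
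$$\mathbb E|S-t|\le\mathbb E|S+bG'|.$$
For Gaussian $S$, the right side equals $\sqrt{2(s^2+b^2)/\pi}=\sqrt{t^2+2s^2/\pi}$.

In general, the characteristic function of $\xi-\xi'$ is nonnegative and at least $1-s^2u^2/(2m)$. Use the identity $|x|=\frac2\pi\int_0^\infty(1-\cos ux)u^{-2}du$. It shows that $\mathbb E|S+bG'|$ exceeds its Gaussian value by at most $s\epsilon_m$, where
$$\epsilon_m=\frac2\pi\int_0^\infty\frac{e^{-u^2/2}-(1-u^2/(2m))_+^m}{u^2}\,du.$$
The integrand lies between $0$ and $\min(1/2,u^{-2})$ and tends to zero pointwise. ∎

**Lemma B.4.** *A standardized hypergeometric variable with variance $v$ is within $C/\sqrt v$ of $\mathcal N(0,1)$ in Kolmogorov distance.*

*Proof.* A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). Apply the Berry–Esseen theorem. ∎

### B.2 Proof of Proposition 3.1

Lemma B.1 gives the limit of $U$. To prove (3.1), we build a polynomial that accounts for almost all of $\mathbb E_PL^2$.

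Fix $B$ and form $B$ disjoint blocks, each with $\lfloor n_j/B\rfloor$ points of class $j$. Let $Q_b$ be the class 1 empirical law minus the class 0 empirical law in block $b$. Define
$$V_{bc}=\frac N{B^2}\iint K\,dQ_b\,dQ_c\quad(b<c),\qquad F=\sum_MV_M,\qquad V_M=\prod_{bc\in M}V_{bc}.$$
Here $M$ ranges over all sets of disjoint pairs from $\{1,\dots,B\}$, including the empty set. With $v=2h^2/B^2$, put
$$e_B=\sum_Mv^{|M|}=\sum_{k\le B/2}\frac{B!}{(B-2k)!\,B^{2k}}\frac{h^{2k}}{k!}.$$
Then $e_B\to e^{h^2}$ as $B\to\infty$.

Because $K$ is centered, $\mathbb E_PV_MV_{M'}=0$ unless $M$ and $M'$ cover the same blocks. In that case only terms using the same observation twice in each block survive. The expectation is then $(B^{-1}+o(1))^{2|M|}\prod\operatorname{tr}K^{l}$, where $l$ runs over the cycle lengths of $M\cup M'$ and a shared pair has length 2. Longer cycles contribute $o(1)$, so $\mathbb E_PF^2\to e_B$.

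Under $\theta$, the factors of $V_M$ are independent with mean $D_\theta/B^2\ge0$. Jensen's inequality and (A3) give $\mathbb E_PLF=\mathbb E_\Pi F\ge e_B-o(1)$. The integral in (A4) with $t=1$ is $\mathbb E_PL^2$. Therefore
$$\limsup\mathbb E_P(L-F)^2\le e^{h^2}-e_B.$$

By Lemma B.1, the $V_{bc}$ converge jointly to independent $\mathcal N(0,v)$ variables. Put $h_B^2=h^2(1-1/B)$ and $H=\exp(\sum V_{bc}-h_B^2/2)$. For the limiting Gaussian variables, $\mathbb EHF=\mathbb EF^2=e_B$ and $\mathbb EH^2\le e^{h^2}$. So $H-F$ converges in law to a variable with second moment at most $e^{h^2}-e_B$. Finally, $\mathbb E_P(U-\sum V_{bc})^2\to h^2/B$. Letting $B\to\infty$ proves (3.1).

The power bound now follows from the Neyman–Pearson lemma and Le Cam's third lemma, which gives $U\Rightarrow\mathcal N(h^2,h^2)$ under the mixture.

For attainment, permute $(a_i)$ twice independently. The inner product of the two resulting vectors has second moment $1/(n-1)$. By Lemma B.1, the two permuted statistics converge to independent $\mathcal N(0,h^2)$ variables. This is Hoeffding's (1952) condition for the permutation distribution to converge to $\mathcal N(0,h^2)$ in probability. The critical value thus tends to $hz_\alpha$ under the null and, by contiguity, under the mixture. ∎

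### B.3 Proofs of Theorem 4.1 and Corollary 4.1

Fix an arbitrary sequence of learners.

**Part 1: a second test set.** Enlarge the sample to $2n_j$ points of class $j$, keeping the weights $a_i$. From the new points take a second test set of the same size as the first, and let $\varphi'$ be the accuracy test of $\hat C$ on it. Given $(\theta,\mathcal T)$, the tests $\varphi$ and $\varphi'$ are independent with mean $\beta$. If $L_2$ is the likelihood ratio of the enlarged sample, then
$$\mathbb E_\Pi\{\beta-\Psi(\hat\eta)\}^2=\mathbb E_P[L_2\Gamma],\qquad\Gamma=\{\varphi-\Psi(\hat\eta)\}\{\varphi'-\Psi(\hat\eta)\}.$$

The proof of (3.1) used (A4) only for $t=1$. By the case $t=2$, it also applies with $(2n_j,2K,2h)$ in place of $(n_j,K,h)$. Let $U_{\rm tr}$ be the part of $U$ formed by pairs of training points. We obtain $L_2=\exp(U_{\rm tr}+R-2h^2)+o_P(1)$, where
$$R=\sum_ia_iW(Z_i)+\sum_{i<j}a_ia_jK(Z_i,Z_j)$$
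and both sums run over non-training points. Here we replaced the training weights $a_i$ by the weights $c_i=a_i(1+o(1))$ of $W$, at a cost of $o(1)$ in $L^2$.

**Part 2: truncation.** Put $g_M(x)=\min(e^{x-2h^2},M)$ and $L_{2,M}=\min(e^{U_{\rm tr}},M)\,g_M(R)$. The variables $U_{\rm tr}$, $R$ and $L_2$ are bounded in $L^2$, so
$$\lim_{M\to\infty}\limsup_n\mathbb E_P|L_2-L_{2,M}|=0.$$
Let $s^2=(4-\kappa^2)h^2$ and $\varepsilon_M=\mathbb E(e^{sG-2h^2}-M)_+$. Then $M\varepsilon_M\to0$. By Lemma B.2, it suffices to prove
$$\limsup_n\big|\mathbb E_P[g_M(R)\Gamma\mid\mathcal T]\big|\le\varepsilon_M\tag{B.1}$$
along every deterministic sequence of values of $\mathcal T$ with $\|W\|^2\to2\kappa h^2$ and $\int W^4dP=o(n)$.

Fix such a sequence. Passing to subsequences, we may assume that $\hat\eta\to\eta$, and that $n\hat p(1-\hat p)$ either diverges or stays bounded.

**Case 1: $n\hat p(1-\hat p)\to\infty$.** Put $N'=m_0'm_1'/m'$. On class $j$ of the first test set let $b_i=\pm\sqrt{N'}/m_j'$, with the sign of $a_i$. Define
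$$T=\sum_ib_i\frac{\hat C(Z_i)-\hat p}{\sqrt{\hat p(1-\hat p)}},$$
and define $T'$ likewise on the second test set. The fourth moments of the summands add up to at most $C/\{n\hat p(1-\hat p)\}$.

By Lemma B.1, $(R,T,T')$ has a centered Gaussian limit. In this limit $T$ and $T'$ are independent standard normals, and $R$ has variance $2\kappa(2-\kappa)h^2+(2-\kappa)^2h^2=s^2$. Since $\sum a_ib_i=\sqrt{N'/N}\to\sqrt{1-\kappa}$,
$$\operatorname{Cov}(R,T)=\operatorname{Cov}(R,T')=\hat\eta\,\|W\|\sum a_ib_i\to\varsigma:=\sqrt{2\kappa(1-\kappa)}\,h\eta.$$

Chebyshev's inequality gives $\bar p(1-\bar p)/\{\hat p(1-\hat p)\}\to1$ in probability. Hence $\hat T=T+o_P(1)$, and Lemma B.4 yields $\varphi=\mathbb I[T>z_\alpha]+o_P(1)$. The same holds for $\varphi'$.

Tilting the limit law by $e^R$ makes $T$ and $T'$ independent $\mathcal N(\varsigma,1)$ variables. Each then exceeds $z_\alpha$ with probability $\Psi(\eta)$. So $\mathbb E[e^R\Gamma]=0$ for the limit law. Since $g_M$ is bounded and continuous and $|\Gamma|\le1$, (B.1) follows.

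**Case 2: $n\hat p(1-\hat p)$ is bounded.** Let $A$ be the less likely of $\{\hat C=0\}$ and $\{\hat C=1\}$, so that $P(A)\le C/n$. Hölder's inequality gives $|\hat\eta|\le C\{P(A)\int W^4dP\}^{1/4}\to0$. Thus $\Psi(\hat\eta)\to\alpha$.

Let $I$ be the set of non-training indices with $Z_i\in A$; then $|I|=O_P(1)$. Replace these points by fresh draws from $P(\cdot\mid A^c)$, and let $R^*$ be the resulting value of $R$. The modified sample is independent of $I$. Its density with respect to the original sample is at most $(1-P(A))^{-2n}\le C$.

Put $w_{ij}=a_ia_jK(Z_i,Z_j)$ and $\xi_i=a_iW(Z_i)+\sum_{j\ne i}w_{ij}$. Deleting the indices in $I$ changes $R$ by at most $|I|\max|\xi_i|+|I|^2\max|w_{ij}|$. Both maxima are $o_P(1)$, because
$$\sum_i\mathbb E\xi_i^4+\sum_{i<j}\mathbb Ew_{ij}^4\le C\Big(\frac{\int W^4dP+\mathbb E\sigma^4}n+\frac{\mathbb EK^4}{n^2}\Big)\to0.$$
By the density bound, the same is true for the modified sample. The two samples agree after the deletion, so $R-R^*=o_P(1)$.

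The tests $\varphi$ and $\varphi'$ are functions of $I$, independent of each other, and have mean $\alpha$. Therefore $\mathbb E[g_M(R^*)(\varphi-\alpha)(\varphi'-\alpha)]=0$. As $g_M$ is bounded and Lipschitz, (B.1) follows.

This proves (4.1). The last assertion of the theorem follows by contiguity. ∎

*Proof of Corollary 4.1.* Case 1 shows that $\varphi-\mathbb I[\hat T>z_\alpha]=o_P(1)$.

For the full permutation, condition on the pooled data, the permuted training set and the seed. The permuted $\hat T$ is then a standardized hypergeometric variable, up to a factor tending to one. The variance of that hypergeometric variable diverges in probability, because permuting does not change the null law of the data. By Lemma B.4 and averaging, the permutation distribution converges to $\mathcal N(0,1)$ in probability, and its critical value tends to $z_\alpha$.

Both tests thus differ from $\varphi$ by $o_P(1)$ under the null, and hence under the mixture. Their conditional powers differ from $\beta$ by $o(1)$ in $L^2$. ∎

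### B.4 Proof of Theorem 5.1

**Part 1: bounds on the witness.** Put $s^2=2\kappa h^2$ and $c=s\sqrt{2/\pi}$. We claim that, uniformly for $t$ in compact sets,
$$\int|W-t|\,dP\le\sqrt{t^2+c^2}+o_P(1),\qquad\|W_\pm\|\le s/\sqrt2+o_P(1).\tag{B.2}$$
The left sides are convex 1-Lipschitz functions of $W$, and the first is Lipschitz in $t$. By Lemma B.2, it is enough to bound their expectations for fixed $t$.

Under (i), let $m_*=\min(m_0,m_1)$, and let $X_i$ and $Y_i$ be the training points of classes 0 and 1. Define
$$W^*=\sqrt{\kappa/(2m_*)}\sum_{i\le m_*}\{K(Y_i,\cdot)-K(X_i,\cdot)\}.$$
Since $\lambda=1/2$, we have $\mathbb E\|W-W^*\|^2\to0$. For fixed $z$, the variable $W^*(z)$ is symmetric with variance $\kappa\sigma^2(z)$, and Lemma B.3 applies to it. Integrating over $z$ and using Jensen's inequality gives both bounds.

Under (ii), let $\kappa_n=\sum c_i^2\to\kappa$. For $f$ with bounded third derivative, Lindeberg's replacement argument gives
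$$\int\big|\mathbb Ef(W(z))-\mathbb Ef(\sqrt{\kappa_n}\,\sigma(z)G)\big|\,dP(z)\le C\|f'''\|_\infty\frac{\mathbb E|K|^3}{\sqrt n}\to0.\tag{B.3}$$
By Gaussian smoothing, $|x-t|$ and $x_\pm^2$ are uniform limits of such functions. The left side of (B.3) therefore vanishes for them too. The Gaussian case of Lemma B.3 and Jensen's inequality again give (B.2).

**Part 2: bounding the alignment.** Write $p=\hat p$, and assume $0<p<1$. Since $\int W\,dP=0$, for every $t$,
$$\int W\hat C\,dP=\int(W-t)(\hat C-\tfrac12)\,dP+t(p-\tfrac12)\le\tfrac12\int|W-t|\,dP+t(p-\tfrac12).$$

For $p\in[1/5,4/5]$, choose $t=c(1-2p)/\{2\sqrt{p(1-p)}\}$, which stays in a compact set. By (B.2), the right side is at most
$$\frac{c\{1-(1-2p)^2\}}{4\sqrt{p(1-p)}}+o_P(1)=c\sqrt{p(1-p)}+o_P(1).$$
Since $\|W\|\to s$ in probability, $\hat\eta\le\sqrt{2/\pi}+o_P(1)$.

For $p<1/5$, use $\int W\hat C\,dP\le\|W_+\|\sqrt p$. With (B.2), this gives $\hat\eta\le\sqrt{5/8}+o_P(1)$, and $5/8<2/\pi$. The case $p>4/5$ is the same with $W_-$ and $1-\hat C$. Contiguity and Theorem 4.1 now give the power bound.

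**Part 3: attainment.** For $\hat C=\mathbb I[W>0]$ we have $\int W\hat C\,dP=\frac12\int|W|\,dP$. Hence $\hat\eta\ge\int|W|\,dP/\|W\|$. By (B.3) and Lemma B.2, the numerator is $\sqrt{2\kappa/\pi}\,\mathbb E\sigma+o_P(1)$. Since $\sigma$ is bounded in $L^2$ and tends to $\sqrt2h$ in probability, $\mathbb E\sigma\to\sqrt2h$. Thus $\hat\eta\to\sqrt{2/\pi}$. ∎

### B.5 Proof of Theorem 6.1

Under (6.1), the kernel has eigenvalues $N\delta_l^2$, and $\mathbb E\sigma^4\le\mathbb EK^4\le9(\mathbb EK^2)^2$. This gives (A2) and condition (ii). Also $D_\theta=N^2\sum\delta_l^4$, which gives (A3).

For two mean differences $\theta,\theta'$, we have $\langle r_{j,\theta},r_{j,\theta'}\rangle=\exp(\nu_j^2\theta^\top\theta')$. Since $\sum_jn_j\nu_j^2=N$, the integral in (A4) is
$$\prod_l\cosh(tN\delta_l^2)\le\exp\Big(t^2N^2\sum_l\delta_l^4/2\Big)\to e^{t^2h^2}.$$

Now take $\delta_l=\rho/\sqrt d$. Then (6.1) holds, and $W(z)$ is a positive multiple of $\hat\delta^\top z$. For an equivariant learner, the law of $(\beta,\hat\eta)$ is the same for all $\delta$ of norm $\rho$. Theorem 4.1 therefore gives (b).

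For (a), the worst-case power is at most the average power, so Theorem 5.1 supplies the upper bound. In whitened coordinates the proposed classifier is equivariant under translations and rotations. Its power is therefore constant over the alternatives considered. Under the null, $\bar Z$ is independent of $\hat\delta$, so $\hat\delta^\top\bar Z/\|\hat\delta\|\sim\mathcal N(0,1/m)$. By (6.2), $\hat\eta\to\sqrt{2/\pi}$. ∎

### B.6 Proof of Theorem 6.2

All the learners in the theorem are rotation equivariant. It thus suffices to find the limit law of $\hat\eta$ under the mixture with $\delta_l=\pm\rho/\sqrt d$. When that limit is constant, contiguity lets us work under the null.

**(a)** Let $V(z)$ be the sum of the labels of the $k$ nearest neighbors of $z$, divided by $\sqrt{mq(1-q)}$. Let $B_z$ be the ball around $z$ with $P$-mass $q$. With sums over the training set, put
$$\tilde V(z)=\frac{\sum y_i(\mathbb I[Z_i\in B_z]-q)}{\sqrt{mq(1-q)}},\qquad\tilde W(z)=\frac{\sum y_iZ_i^\top z}{\sqrt{md}}.$$
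The $k$ neighbors and the training points in $B_z$ form nested sets, whose sizes differ by $|\mathrm{Bin}(m,q)-k|$. Under the null, the labels are a uniformly random balanced assignment given the unlabeled points. Hence, uniformly in $z$,
$$\mathbb E\{V(z)-\tilde V(z)\}^2\le C\,\mathbb E|\mathrm{Bin}(m,q)-k|/m\to0.$$

Draw independent queries $x_1,\dots,x_r\sim P$. The Gram matrix of the $x_l/\sqrt d$ tends to the identity. Given the queries, for $Z\sim P$, the variables $Z^\top x_l/\sqrt d$ and $(d-\|Z\|^2)/\sqrt{2d}$ converge jointly to independent standard normals $G_l$ and $G_0$. Expanding $\|Z-x_l\|^2$ shows that the event $Z\in B_{x_l}$ becomes
$$\sqrt{2/3}\,G_l+\sqrt{1/3}\,G_0>z_q.$$
The variables $\tilde V(x_l)$ and $\tilde W(x_l)$ therefore have limiting variance one. Their only nonzero limiting covariances are
$$\operatorname{Cov}(\tilde V(x_l),\tilde V(x_{l'}))\to a\quad(l\ne l'),\qquad\operatorname{Cov}(\tilde V(x_l),\tilde W(x_l))\to b:=\sqrt{2/3}\,J(z_q).$$

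By Lemma B.1, they are jointly asymptotically normal and independent of $U$. By (3.1) and Le Cam's third lemma, their limit is the same under the mixture. So, under the mixture,
$$\big(V(x_l),\tilde W(x_l)\big)_{l\le r}\Rightarrow\big(\sqrt a\,G+\sqrt{1-a}\,\xi_l,\ \xi_l'\big)_{l\le r}.$$
Here the pairs $(\xi_l,\xi_l')$ are i.i.d. standard bivariate normal with correlation $b/\sqrt{1-a}$, independent of $G$.

Joint moments of conditional expectations given $\mathcal T$ are expectations of products over independent queries. The method of moments thus gives the joint limit of $\hat p$ and $\int\hat Cf(\tilde W)\,dP$ for bounded continuous $f$. Given $\mathcal T$, the variable $\tilde W(Z)$ is centered normal with variance $1+o_P(1)$, so truncation extends this to $f(x)=x$. With $H=G\sqrt{a/(1-a)}$,
$$\Big(\hat p,\int\hat C\tilde W\,dP\Big)\Rightarrow\Big(\Phi(H),\ \frac{b\,\phi(H)}{\sqrt{1-a}}\Big).$$
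Hence $\hat\eta\Rightarrow bJ(H)/\sqrt{1-a}$, as claimed.

**(b)** Let $\ell_s(x)=\ell(x)+sx$ for $|s|<1$. Let $V_m(\tau,s)$ and $V(\tau,s)$ be the optimal values of the sample problem and of the limiting problem, with $\ell_s$ in place of $\ell$.

*The limiting problem.* Its feasible set is a closed convex cone in $\mathbb R\times L^2$, on which the objective is convex, continuous and coercive. So minimizers exist.

At $s=0$, the optimal $r$ is unique by strict convexity. It is positive, because $u=r(G+\sqrt\gamma)$ gives the objective the slope $\ell'(0)\sqrt\gamma<0$ at $r=0$. The optimal $u$ is also unique. Otherwise the midpoint of two solutions would satisfy the constraint strictly, and $r$ could be lowered.

As the parameters tend to $(\tau,0)$, minimizers stay bounded and their weak limit points are minimizers. Hence the supergradients $(r^2/2,\mathbb Eu)$ of the concave function $V$ converge, and $V$ is differentiable at $(\tau,0)$.

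*Convergence of values.* We use the convex Gaussian min-max theorem (Thrampoulidis et al., 2015). Let $\mathbf G,g,g'$ have independent standard normal entries. Let $\psi(w,v)$ be continuous and convex-concave on a product of compact convex sets. Define
$$A_1=\min_w\max_v\{v^\top\mathbf Gw+\psi\},\qquad A_2=\min_w\max_v\{\|w\|g^\top v+\|v\|g'^\top w+\psi\}.$$
The theorem states that $\Pr(|A_1-x|>\epsilon)\le2\Pr(|A_2-x|\ge\epsilon)$ for all $x$ and $\epsilon>0$.

Under the null, the rows $y_iZ_i^\top$ form such a matrix $\mathbf G$. We have $\ell_s(x)=\max_{v\in[s-1,s]}\{vx-\ell_s^*(v)\}$, with $\ell_s^*$ continuous on that interval. The sample minimizer has norm at most $2\|\mathbf G\|_{\rm op}/(\tau\sqrt m)$. With probability tending to one, we may therefore restrict to $r=\|w\|\le C$, where $C$ also exceeds the optimal $r$ of the limiting problem.

In $A_2$, the direction $-g'$ is optimal for $w$ whatever $v$ is. Write $-r\|g'\|\|v\|=\min_{\|\xi\|\le r\|g'\|}v^\top\xi$, and exchange this minimum with the maximum over $v$. This gives
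$$\frac{A_2}m=\min_{0\le r\le C}\Big\{\frac{\tau r^2}2+\min_{\|\xi\|\le r\|g'\|}\frac1m\sum_i\ell_s(rg_i+\xi_i)\Big\}.$$

Consider $\inf\{\mathbb E\ell_s(X+\xi):\mathbb E\xi^2\le b^2\}$. By Jensen's inequality, $\xi$ may be taken to be a function of $X$, so this depends only on $b$ and the law of $X$. It is Lipschitz in $b$, and in that law for the 1-Wasserstein distance. The empirical law of the $g_i$ converges to $\mathcal N(0,1)$ in this distance, and $\|g'\|^2/m\to\gamma$. Hence $V_m\to V$ in probability, pointwise in $(\tau,s)$.

*The angle.* The concave function $V_m$ has supergradient $(\|\hat w\|^2/2,\hat w^\top\hat\delta/2)$ at $(\tau,0)$. Comparing difference quotients shows that it converges to $(r^2/2,\mathbb Eu)$. Since $\|\hat\delta/2\|^2\to\gamma$, we get $\cos\angle(\hat w,\hat\delta)\to\mathbb Eu/(r\sqrt\gamma)$. Now apply (6.2).

**(c)** The rule is affine equivariant, so we may use the whitened model. Under the null, $\hat\delta$, $\bar Z$ and $\hat\Sigma$ are independent. With $w=\hat\Sigma^{-1}\hat\delta$, the offset $w^\top\bar Z/\|w\|$ is $\mathcal N(0,1/m)$.

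Rotate $\hat\delta$ onto the first axis. Then $w$ is a positive multiple of $(1,-\hat b)$, where $\hat b$ is the sample regression coefficient of the first coordinate on the others. Its squared norm is distributed as a ratio $\chi^2_{d-1}/\chi^2_{m-d}$ of independent variables, a calculation familiar from Reed et al. (1974). Thus $\cos^2\angle(w,\hat\delta)=1/(1+\|\hat b\|^2)\to1-\gamma$, and (6.2) applies. ∎

### B.7 Proof of Proposition 7.1

Treat $\omega$ as part of each observation; learners that ignore it are a special case. The kernel has $d$ nonzero eigenvalues, all equal to $N\rho^2\mathbb E\omega/d$. Also $\mathbb EK^4=O(1)$ and $D_\theta=\mathbb EK^2\to2h^2$. This gives (A2), (A3) and condition (ii).

For (A4), note that $\langle r_{j,\theta},r_{j,\theta'}\rangle=\mathbb E\exp(\omega\nu_j^2\theta^\top\theta')$, and that $|\theta^\top\theta'|\le\rho^2\to0$ because $d=o(n^2)$. Write $\theta^\top\theta'=\rho^2S/\sqrt d$, where $S$ is a normalized sum of independent signs. The integrand in (A4) is then at most
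$$\exp\{t(\sqrt2h+o(1))S+CS^2/n\}.$$
Since $\mathbb Ee^{xS}\le e^{x^2/2}$, Hölder's inequality with first exponent decreasing to one proves (A4).

It remains to attain the optimal power without observing $\omega$. Let $\hat K$ use $\hat\omega=d/\|z\|^2$ in its place, as in the inverse norm sign test of Feng et al. (2021). A chi-square calculation gives $\mathbb E\|(\omega-\hat\omega)Z\|^2=2d\,\mathbb E\omega/(d-2)$. By isotropy, $\hat K$ is centered and $\mathbb E(K-\hat K)^2=O(1/d)$. Thus $U$ and its permuted versions change by $o(1)$ in $L^2$, and the attainment argument of Appendix B.2 applies to $\hat K$. ∎

### B.8 Proof of Proposition 7.2

The operator $K$ is $N\rho^2/k$ times the projection onto centered functions. The function $\sigma$ is constant, $\mathbb E|K|^3=O(\sqrt k)$, $\mathbb EK^4=O(k)$ and $D_\theta=N^2\rho^4/k$. This gives (A2) and (A3).

The integrand in (A4) is at most $\exp(tN\rho^2\theta^\top\theta'/k)$. By Lemma B.4, $\theta^\top\theta'/\sqrt k\Rightarrow\mathcal N(0,1)$. Hoeffding's (1963) comparison with sampling with replacement gives $\mathbb E\exp(x\theta^\top\theta'/\sqrt k)\le e^{x^2}$. This supplies uniform integrability, and (A4) follows.

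Here $W(z)=\kappa N^{3/2}\rho^2\{\hat P_1(z)-\hat P_0(z)\}$, so (a) is a case of Theorem 5.1.

For (b), let $A$ be the support of $\hat P_1$. Since $n=o(k)$, we have $|A|/m_1\to1$ and $\hat P_0(A)\to0$ in null probability. Therefore
$$\hat\eta=\frac{\kappa N^{3/2}\rho^2/k}{\sqrt{m_1/k}\,\sqrt{2\kappa}\,h}\,(1+o_P(1))=\sqrt{\kappa N/m_1}+o_P(1)\to\sqrt\lambda.$$
Theorem 4.1 with $\kappa=1/2$ gives efficiency $\sqrt{\lambda/2}$. ∎
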